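# Asymptotically Tight Approximation Bounds for Network Topology Design in Switched Composite Systems with Redundant Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agents of a composite system are made controllable by links, each of which carries a state of one agent to a state of a neighboring agent. We study the least number of links needed for structural controllability when the neighbor sets switch among several modes and the switching signal may be chosen freely. Moothedath, Chaporkar and Joshi proved this problem NP-hard and stated a 2-approximation for it. We determine how far that factor can be lowered, asymptotically in the *redundancy* $r$, the least number of modes in which a neighboring pair can communicate. For every large fixed $r$, approximation within $1+(1-O(\log\log r/\log r))/r$ is NP-hard, even for scalar integrators with a single input. For every $r\ge2$ and arbitrary agents, we give a polynomial-time algorithm with ratio $1+1/(r-1)$. Unless P = NP, the best possible ratio is therefore $1+(1+o(1))/r$, and it is $1+\Theta(1/z)$ when all $z\ge 2$ modes have the same neighbor sets. We also show that the earlier algorithm, which works on the union of the modes, is not a 2-approximation: on $k$ agents its ratio can be arbitrarily close to $k-1$.

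## I. Introduction

In a robot swarm or a wireless sensor network, few agents receive an external input. The others are steered through state information sent by their neighbors. Interference and motion prevent all neighbors from communicating at once, so the network alternates among several communication modes. Since links cost power and bandwidth, one wants a controllable network with as few of them as possible.

Moothedath, Chaporkar and Joshi [1] posed this problem for structured systems. For a single mode they proved NP-hardness and gave a 2-approximation that combines a matching with a spanning tree. They then stated both results for switched systems [1, Section VI-B]. This leaves two questions about the switched problem:

1. How far below 2 can a polynomial-time algorithm go?
2. Does anything get lost when the modes are merged into one graph, as is done in [1]?

We call an ordered pair of agents that can communicate in some mode a *channel*. The answer to the first question depends on the least number $r$ of modes in which a channel is available. We use the standard structural model, with independent parameters in different modes and a free switching signal. Our contributions are as follows.

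- For every large fixed $r$, the problem is NP-hard to approximate within $1+(1-O(\log\log r/\log r))/r$. For every fixed $r\ge1$, it is NP-hard to approximate within any constant below $1+1/(8r+32)$. Both bounds hold for scalar integrators with one input (Theorem V.1).
- For $r\ge2$ and arbitrary agents, a deterministic polynomial-time algorithm has ratio $1+1/(r-1)$ (Theorem V.7). Thus the coefficient of $1/r$ in the first lower bound is best possible, unless P = NP.
- If all $z\ge2$ modes have the same neighbor sets, the best ratio is $1+\Theta(1/z)$, unless P = NP (Corollary V.10).
- For any $z\ge2$, every method that makes the union of the modes controllable as a time-invariant system can lose a factor arbitrarily close to $k-1$ on $k\ge 3$ agents (Proposition V.11). This disproves part (ii) of [1, Corollary VI.2]. A small change to that algorithm restores the factor 2 (Corollary VI.1).

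Section II reviews earlier work, Section III states the problem, and Section IV collects the known results that we use. Section V contains the lower bounds, the algorithm and the example. Section VI gives two extensions, and Section VII concludes.

## II. Related Work

Minimum interconnection problems are solved in polynomial time in [2] for structurally identical agents that may all communicate with each other. Neighbor constraints were introduced in [1]. Zhang and Zhou [3] proved NP-hardness and gave a 2-approximation for the related problem of adding links from a prescribed weighted set to a time-invariant system.

Liu, Lin and Chen [4] characterized structural controllability of switched systems. Zhang, Xia and Li [5] later pointed out a gap in the proof and supplied a complete one. Pequito and Pappas [6] studied input selection and mode selection for these systems. For link selection with switching neighbor sets, the only earlier bounds that we know are those stated in [1].

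Our lower bound builds on three known ideas. The encoding of label cover by set systems is due to Lund and Yannakakis [7] and Feige [8]. Recursive composition, analyzed through a critical branching process, follows the work of Halperin and Krauthgamer on group Steiner trees [9]. Chekuri et al. [10] transferred hardness from path problems to submodular maximization over perfect matchings, under assumptions stronger than P ≠ NP. We need an NP-hardness statement in which each element can be covered in only boundedly many ways, and we prove it in full.

For scalar integrators, our problem is related to degree-bounded arborescences, where algorithms such as [11] exceed the degree bounds by an additive constant. Here the bounds come from a rank condition and must be met exactly.

## III. Problem Formulation

There are $k$ agents $S_i=(\bar A_i,\bar B_i)$, with patterns $\bar A_i\in\{0,\star\}^{n_i\times n_i}$ and $\bar B_i\in\{0,\star\}^{n_i\times m_i}$. The set of states of $S_i$ is $X_i$. An agent is a *leader* if $\bar B_i\ne0$ and a *follower* otherwise.

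In mode $\sigma\in\{1,\dots,z\}$, agent $S_j$ has the out-neighbor set $N_\sigma(S_j)$. For $i\neq j$ put
$$\Lambda_{ji}=\{\sigma: S_i\in N_\sigma(S_j)\}.$$
The pair $(j,i)$ is a *channel* if $\Lambda_{ji}\neq\emptyset$. The channels form a digraph $G$ on the agents.

**Definition III.1.** The *redundancy* $r$ is the minimum of $|\Lambda_{ji}|$ over all channels.

A *link* is a triple $(x,y,\sigma)$ with *tail* $x\in X_j$, *head* $y\in X_i$ and $\sigma\in\Lambda_{ji}$. A *design* is a set of links. It defines the switched system
$$\dot x=\bar A^{\sigma(t)}x+\bar B^{\sigma(t)}u .$$
Here $\bar B^\sigma=\operatorname{diag}(\bar B_1,\dots,\bar B_k)$, and $\bar A^\sigma$ is $\operatorname{diag}(\bar A_1,\dots,\bar A_k)$ with a further $\star$ in position $(y,x)$ for each link $(x,y,\sigma)$.

As in [4], [6], all $\star$ entries are independent parameters. The design is *feasible* if, for some values of these parameters, any initial state can be steered to any final state by a suitable input and switching signal. As in [1], we assume that the set of all links is feasible.

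**Problem III.2.** Find a feasible design with the fewest links.

The optimal value is denoted by $\mathrm{OPT}$.

## IV. Preliminaries

The digraph of a design has the states and inputs as vertices. Its edges are the links and the *internal edges*. An internal edge is a triple $(w,y,\sigma)$, where $\sigma$ is any mode and some $\bar A_i$ or $\bar B_i$ has a $\star$ in position $(y,w)$. A state is *accessible* if it can be reached from an input.

The edge $(w,y,\sigma)$ *uses the column* $(w,\sigma)$, and this column belongs to the agent containing $w$. A *matching* is a set of edges with distinct heads and distinct columns. It *covers* its heads, and it is *full* if it covers every state.

**Proposition IV.1** ([4, Theorem 11], [5]). *A design is feasible if and only if its digraph has a full matching and every state is accessible.*

In particular, every agent is reachable in $G$ from a leader. Also, an optimal design never repeats a tail and head in two modes. So $\mathrm{OPT}$ is the same if a connection is charged only once for all its modes.

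We use the following facts from [12].

**Proposition IV.2.**

1. *The subsets of one side of a bipartite graph that can be covered by a matching form a matroid, called a transversal matroid.*
2. *A largest common independent set of two matroids with polynomial-time independence tests can be found in polynomial time.*
3. *(Mendelsohn–Dulmage.) Given matchings $M_1,M_2$ in a bipartite graph, one can find in polynomial time a matching that covers all left vertices of $M_1$ and all right vertices of $M_2$.*

A *label cover* instance is a bipartite graph $(U,V,E)$ without isolated vertices, together with maps $\pi_e:[\rho]\to[\rho]$ for $e\in E$, where $[\rho]=\{1,\dots,\rho\}$. A labeling $\lambda:U\cup V\to[\rho]$ satisfies the edge $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$.

**Proposition IV.3.**

1. ([13], [14]) *There is a constant $C_0$ such that, for each fixed $\delta\in(0,1/2]$, it is NP-hard to distinguish satisfiable label cover instances from those in which every labeling satisfies at most a $\delta$ fraction of the edges, with $\rho\le\delta^{-C_0}$.*
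2. ([15]) *For each fixed $\varepsilon>0$, it is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most a $7/8+\varepsilon$ fraction of the clauses.*

## V. Main Results: Inapproximability and Approximation

### A. Complexity Results

**Theorem V.1.** *Fix $r\geq 1$. Restrict Problem III.2 to instances of redundancy $r$ with a single input in which every agent has $n_i=1$ and $\bar A_i=0$.*

1. *There is an absolute constant $C$ such that, for all sufficiently large $r$, approximation within*
$$1+\frac1r\left(1-C\,\frac{\log\log r}{\log r}\right)$$
*is NP-hard, even with $z\le r+\sqrt r$ modes.*
2. *For every $r$, approximation within any constant smaller than $1+1/(8r+32)$ is NP-hard, even with $z=r+3$ modes.*

The proof goes through a path problem. A *colored network* $\Gamma$ is an acyclic multidigraph with terminals $s\ne t$, in which every vertex and arc lies on an $s$–$t$ path and every arc has one color. Its *frequency* is the largest number of arcs that share a color. We write $\operatorname{cov}(\Gamma)$ for the largest fraction of the colors that appear on a single $s$–$t$ path.

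**Problem V.2** ($\mathrm{Gap}(\ell,\gamma)$). Given a colored network of frequency at most $\ell$, distinguish $\operatorname{cov}(\Gamma)=1$ from $\operatorname{cov}(\Gamma)\le1-\gamma$.

**Lemma V.3.** *If $\mathrm{Gap}(\ell,\gamma)$ is NP-hard, then so is approximating the instances of Theorem V.1, with $z=r+\ell$, within any constant smaller than $1+\gamma/(r+\ell+1)$.*

*Proof.* Fix $\eta>0$. Let $\Gamma$ have $v_0$ vertices and put $\kappa=\lceil v_0/\eta\rceil$. Subdivide each arc of color $c$ by $\kappa$ new vertices, colored $(c,1),\dots,(c,\kappa)$. Give each original vertex a color of its own.

This gives a vertex-colored acyclic digraph $\Gamma'$. Write $c(a)$ for the color of a vertex $a$, and $\chi$ for the number of colors. Let $\Delta$ be the least number of colors missed by a path that starts at $s$. Every such path extends to $t$, so
$$|\Delta-(1-\operatorname{cov}(\Gamma))\chi|\le v_0\le\eta\chi. \tag{1}$$

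Call the modes $1,\dots,r$ *common*. Assign to each vertex $a$ of $\Gamma'$ a mode $\mu(a)\in\{r+1,\dots,r+\ell\}$, so that vertices of the same color get different modes.

The agents are a *hub* $h_c$ for each color $c$, a set of $r$ *leaves* for each hub, and a *relay* $v_b$ for each vertex $b\ne s$. The only input acts on $h_{c(s)}$. The channels are:

- from each hub to each of its leaves, in the common modes;
- from $v_b$ to $h_{c(b)}$, in the common modes;
- from $h_{c(a)}$ to $v_b$, in the common modes and in mode $\mu(a)$, whenever $a=b$ or $(a,b)$ is an arc of $\Gamma'$.

The redundancy is $r$, and $k\le(r+\ell+1)\chi$. We show that
$$\mathrm{OPT}=k-1+\Delta. \tag{2}$$

**Lower bound.** Take a feasible design and a full matching $M$ in it. The $k-1$ followers are covered by links. The leaves of a hub use all $r$ of its common columns. Hence each relay $v_b$ is matched to a column $(h_{c(a)},\mu(a))$, where $a=\varphi(b)$ is either $b$ or a predecessor of $b$. The map $\varphi$ is injective.

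Consider the arcs $(\varphi(b),b)$ with $\varphi(b)\ne b$. They have distinct heads and distinct tails, so they form vertex-disjoint paths. If $a\ne s$ is the tail of such an arc, then injectivity gives $\varphi(a)\ne a$, so $a$ is also a head. These arcs therefore form a single path $P$ starting at $s$, possibly of length zero.

Suppose that $P$ misses the color $c$. The set $U_c=\{h_c\}\cup\{v_b:c(b)=c\}$ receives no input, and every edge of $M$ with head in $U_c$ has its tail in $U_c$. Accessibility requires a link outside $M$ that enters $U_c$. The sets $U_c$ are disjoint, so the design has at least $k-1+\Delta$ links.

**Upper bound.** Let $P$ be a path from $s$ that misses $\Delta$ colors. For $b\ne s$, let $\varphi(b)$ be the predecessor of $b$ on $P$ if $b$ lies on $P$, and let $\varphi(b)=b$ otherwise. Match $v_b$ to the column $(h_{c(\varphi(b))},\mu(\varphi(b)))$. Match the leaves to the common columns of their hubs, and match $h_{c(s)}$ to the input. Treat every other color $c$ as follows.

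- If $c$ occurs on $P$, match $h_c$ from $v_b$, where $b$ is the first vertex of color $c$ on $P$.
- Otherwise let $b$ be the first vertex of color $c$ in a fixed topological order. Match $h_c$ from $v_b$, and add one further link from $h_{c(a)}$ to $v_b$, where $a$ is a predecessor of $b$.

The hubs of the colors on $P$ are accessible by induction along $P$. The other hubs are accessible by induction along the topological order. Every leaf and relay receives a link from a hub. So the design is feasible, and (2) follows.

By (1) and (2), $\operatorname{cov}(\Gamma)=1$ gives $\mathrm{OPT}\le k-1+\eta\chi$, while $\operatorname{cov}(\Gamma)\le1-\gamma$ gives $\mathrm{OPT}\ge k-1+(\gamma-\eta)\chi$. For $\eta<\gamma/2$, the quotient of these bounds is at least
$$1+\frac{\gamma-2\eta}{r+\ell+1+\eta}.$$
Taking $\eta$ small proves the lemma. ∎

To reach the coefficient 1 in Theorem V.1, we need $\gamma$ close to 1 with a frequency that does not depend on the size of the instance.

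**Lemma V.4.** *There is a constant $C_1$ such that, for every fixed integer $\nu\ge6$, the problem $\mathrm{Gap}(\ell,1-5/\nu)$ is NP-hard for some $\ell\le\nu^{C_1\nu}$.*

*Proof.* Take a label cover instance from Proposition IV.3 with $\delta=\nu^{-4}$. We first build a network $\Gamma_1$ whose colors are the pairs $(e,\beta)\in E\times\{0,1\}^\rho$.

The network has one block for each vertex of $U\cup V$, and the blocks are joined in series. A block consists of $\rho$ parallel paths, one for each label $a$.

- For $u\in U$, path $a$ has one arc of each color $(e,\beta)$ with $u\in e$ and $\beta_{\pi_e(a)}=1$.
- For $v\in V$, path $a$ has one arc of each color $(e,\beta)$ with $v\in e$ and $\beta_a=0$.

The $s$–$t$ paths of $\Gamma_1$ correspond to labelings, and its frequency is at most $2\rho$.

Let $\Gamma_0$ be a single arc. Obtain $\Gamma_q$ from $\Gamma_{q-1}$ by replacing each arc of color $c$ with a copy of $\Gamma_1$ in which each color $c'$ is renamed $(c,c')$. The network $\Gamma_\nu$ has polynomial size, and its frequency is at most $(2\rho)^\nu\le\nu^{C_1\nu}$.

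**Completeness.** The path of a satisfying labeling meets every color of $\Gamma_1$. Using it in every copy gives $\operatorname{cov}(\Gamma_\nu)=1$.

**Soundness.** Suppose that no labeling satisfies more than a $\delta$ fraction of the edges. Fix an $s$–$t$ path of $\Gamma_\nu$. It projects to a path $P_q$ in each $\Gamma_q$. Choose colors $c_1,\dots,c_\nu$ of $\Gamma_1$ independently and uniformly. Let $\xi_q$ be the number of arcs of $P_q$ with color $(c_1,\dots,c_q)$, so that $\xi_0=1$.

Condition on $c_1,\dots,c_{q-1}$ and let $j=\xi_{q-1}$. In the $j$ corresponding copies of $\Gamma_1$, the path $P_q$ defines labelings $\lambda_1,\dots,\lambda_j$. If $c_q=(e,\beta)$ with $e=(u,v)$, then
$$\xi_q=\sum_{p=1}^j\beta_{\pi_e(\lambda_p(u))}+\sum_{p=1}^j\bigl(1-\beta_{\lambda_p(v)}\bigr). \tag{3}$$
The conditional mean is $j$. Hence $\mathbb E\,\xi_q=1$ for every $q$.

Call $e$ *bad* if $\pi_e(\lambda_p(u))=\lambda_{p'}(v)$ for some $p,p'$. Using $\lambda_p$ on $U$ and $\lambda_{p'}$ on $V$ is a labeling, so $e$ is bad with probability at most $\min\{1,j^2\delta\}\le j\sqrt\delta$.

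If $e$ is not bad, the two sums in (3) involve disjoint sets of bits. Then $\xi_q$ is a sum of independent fair bits with positive integer weights $w_1,w_2,\dots$ of total $2j$. Put $\psi(\theta)=((1+\theta)/2)^2$. For $\theta\in[0,1]$, with $0^0=1$, convexity gives
$$\mathbb E_\beta\,\theta^{\xi_q}=\prod_i\frac{1+\theta^{w_i}}2\ge\prod_i\Bigl(\frac{1+\theta}2\Bigr)^{w_i}=\psi(\theta)^j .$$
Averaging over $e$ and over $c_1,\dots,c_{q-1}$, and using $\mathbb E\,\xi_{q-1}=1$, we obtain
$$\mathbb E\,\theta^{\xi_q}\ge\mathbb E\,\psi(\theta)^{\xi_{q-1}}-\sqrt\delta .$$

Let $\theta_0=0$ and $\theta_{q+1}=\psi(\theta_q)$. Applying the last inequality $\nu$ times gives $\Pr[\xi_\nu=0]\ge\theta_\nu-\nu\sqrt\delta$. The numbers $p_q=1-\theta_q$ satisfy $p_{q+1}=p_q-p_q^2/4$. Thus $1/p_{q+1}\ge1/p_q+1/4$, and $p_\nu\le4/\nu$. The fraction of colors on the path is therefore
$$\Pr[\xi_\nu>0]\le 4/\nu+\nu\sqrt\delta=5/\nu. \qquad ∎$$

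**Proof of Theorem V.1.** For part 1, let $\nu$ be the largest integer with $\nu^{C_1\nu}\le\sqrt r$. Then $\nu=\Theta(\log r/\log\log r)$. Lemmas V.3 and V.4 give hardness for every constant below
$$1+\frac{1-5/\nu}{r+\sqrt r+1},$$
which implies the stated bound.

For part 2, take a 3-CNF formula and use its clauses as colors. Join one block per variable in series. The block has one parallel path for each literal of that variable that occurs in the formula, with one arc for each clause containing the literal. The frequency is at most 3, and $\operatorname{cov}$ is the largest satisfiable fraction of the clauses. By Proposition IV.3, $\mathrm{Gap}(3,1/8-\varepsilon)$ is NP-hard, and Lemma V.3 applies. ∎

### B. Approximation Algorithm

We now match the lower bound for arbitrary agents. Throughout this subsection $r\ge2$.

Every channel leaving $S_j$ may use at least $rn_j$ columns. So an agent with fewer than $rn_j$ used columns can always send one more matching link. The algorithm identifies a set $H$ of agents that reach this limit, and it spends about $n_j$ extra links on each of them. The work lies in charging all remaining links to the optimum, and in passing from connectivity of agents to accessibility of states.

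A *closed component* of $S_i$ is a strongly connected component of its state digraph that is entered by no internal edge from another state or from an input. A set $Y\subseteq X_i$ is *sufficient* if it meets every closed component and some matching of internal edges covers $X_i\setminus Y$.

Let $g_i$ be the least size of a sufficient set. This is a minimum dedicated input number of the kind studied in [6], [16]. Let $d_i$ be the number of states of $S_i$ left uncovered by a maximum matching of internal edges. Every follower has a closed component, so it has $g_i\ge1$.

**Lemma V.5.** *In a feasible design at least $g_i$ links enter $S_i$, and every full matching contains at least $d_i$ of them. One can compute in polynomial time a maximum internal matching $L_i$, with uncovered set $R_i$, and a sufficient set $Y_i\supseteq R_i$ of size $g_i$.*

*Proof.* By Proposition IV.1, the heads of the links entering $S_i$ form a sufficient set. The claim about $d_i$ is immediate.

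The complements of the sufficient sets are the common independent sets of two matroids. One is the transversal matroid of the internal edges. The other is the partition matroid that omits at least one state from each closed component. Find a largest common independent set $X_i\setminus Y_i$, and extend it to a basis $X_i\setminus R_i$ of the first matroid. ∎

Given a set $H$ of agents, we call its members *heavy* and the other agents *light*. We use the following terms relative to $H$.

- The *open* states are all states of heavy agents, together with the states in $R_i$ for light $S_i$. An open state is *forced* if its agent has no light in-neighbor.
- An *$H$-matching* is a matching of internal edges and possible links whose heads are open and whose columns belong to heavy agents. It is *admissible* if it covers every forced state.
- A *pocket* is a strongly connected component of $G-H$ that contains no leader and is entered by no arc of $G-H$. An $H$-matching *hits* a pocket if it covers a state of one of its agents.
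- A pocket is *rigid* if $d_i=g_i$ for each of its agents that has a heavy in-neighbor.

Let $\omega(H)$ be the least number of rigid pockets that an admissible $H$-matching fails to hit.

**Lemma V.6.** *For every $H$, an admissible $H$-matching exists, and*
$$\mathrm{OPT}\ge\sum_{i=1}^k g_i+\omega(H). \tag{4}$$
*Given any $H$-matching $W_0$, one can find in polynomial time an admissible $H$-matching $W$ that attains $\omega(H)$ and uses every column used by $W_0$.*

*Proof.* Take an optimal design with a full matching $M$, and keep the edges of $M$ whose columns belong to heavy agents. Suppose that $a_i$ of them enter the light agent $S_i$. These edges are links, so their heads may be changed within $X_i$. Keep $\min\{a_i,d_i\}$ of them and redirect them to distinct states of $R_i$.

The result is an $H$-matching. It is admissible, because $a_i\ge d_i$ for a light agent without light in-neighbors, and all edges of $M$ into a heavy agent without light in-neighbors were kept.

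Consider a rigid pocket that it does not hit. By accessibility, a link of the design enters the pocket from outside. This link goes from a heavy agent to some $S_i$ with $d_i=g_i\ge1$. Since the pocket is not hit, $a_i=0$, so the link is not in $M$. Hence at least $d_i+1=g_i+1$ links enter $S_i$. Pockets are disjoint, and (4) follows from Lemma V.5.

To compute $W$, consider the transversal matroid of the sets covered by $H$-matchings, and contract the forced states. A rigid pocket with a forced state is always hit. Intersect the contracted matroid with the partition matroid that allows one open state from each other rigid pocket and nothing else. A largest common independent set gives an admissible matching that attains $\omega(H)$. Combine it with $W_0$ by the Mendelsohn–Dulmage theorem. ∎

The algorithm maintains a matching $M$. It also gives each follower a *feed*, which is a nonempty set of incoming links from a single agent. Coincident links are treated as distinct until the end.

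---

**Algorithm 1.** Compute $L_i,R_i,Y_i$ for all $i$. Set $H=\emptyset$ and $W_0=\emptyset$.

*Stage 1: a full matching.*

1. Compute $W$ from $H$ and $W_0$ by Lemma V.6.
2. Choose a representative in each pocket. If $W$ hits the pocket, choose an agent with a covered state. Otherwise, if the pocket is not rigid, choose an agent with $d_i<g_i$ and a heavy in-neighbor. Otherwise choose any agent and call it an *orphan*.
3. Find a spanning out-forest $T$ of $G-H$ whose roots are the representatives and the light leaders.
4. Let $M$ be the union of $W$ and the matchings $L_i$ of the light agents. Cover the remaining states one at a time. For each, use a link from an unused column of a light in-neighbor $S_j$, choosing the parent in $T$ if there is one. As soon as $M$ uses $rn_j$ columns of a light agent $S_j$, add $S_j$ to $H$, let $W_0$ be the edges of $M$ whose columns now belong to heavy agents, and restart from Step 1.
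5. Start the design with the links of $M$. Add a link to each state of $Y_i\setminus R_i$ for light $S_i$. For each heavy agent that has an in-neighbor, add a link to each state that is not yet the head of a link. Take these links from the parent in $T$ if there is one, else from a heavy in-neighbor if there is one, else from any in-neighbor.
6. For each heavy leader with no input edge in $M$, put one of its input edges into $M$ in place of the edge with the same head. A link displaced from $M$ stays in the design.

*Stage 2: connecting the agents.*

7. Let $Q$ be the set of orphans and heavy followers. Find an out-forest $F$ in $G$ that is rooted at the leaders, contains $Q$, and has all its non-root leaves in $Q$.
8. Process each arc $(j,i)$ of $F$.
   - (a) If $S_i$ is heavy and no link of $M$ enters it, replace its $n_i$ incoming links by links from $S_j$ with the same heads. These form its feed.
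   - (b) Otherwise choose a link $e$ entering $S_i$, with $e\in M$ if $S_i$ is heavy. If $S_j$ is light and this is its first arc treated under (b), replace $e$ by a link with the same head from an unused column of $S_j$, doing so also in $M$ if $e\in M$. If not, add a link from $S_j$ to the head of $e$, outside $M$. The new link is the feed of $S_i$.
9. For each follower outside $F$, take as its feed one existing link from a heavy agent or from its parent in $T$.

*Stage 3: accessibility of the states.*

10. Change the columns of links as in Lemma V.9 below, and return the design.

---

**Theorem V.7.** *On every instance of Problem III.2 with redundancy $r\ge2$, Algorithm 1 runs in polynomial time and returns a feasible design with at most $\bigl(1+\frac1{r-1}\bigr)\mathrm{OPT}$ links.*

We prove this through two lemmas. Call an agent *ready* if at least one of the following holds:

- it is light and has an accessible state;
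- it has an accessible state that $M$ covers by a link or by an input edge;
- all its states are accessible.

**Lemma V.8.** *Stages 1 and 2 can be carried out in polynomial time, and they produce at most $\frac r{r-1}\mathrm{OPT}$ links. The result has the following properties.*

- **(P1)** *$M$ is full and uses at most $rn_j$ columns of each light agent $S_j$.*
- **(P2)** *Every closed component contains the head of a link.*
- **(P3)** *Following feeds backward from any follower leads to a leader.*
- **(P4)** *Every leader is ready, and a follower is ready whenever the heads of its feed are accessible. This remains true if the columns of links are changed. A feed with more than one link is disjoint from $M$.*

*Proof.* **Stage 1.** We claim that $W_0$ is always an $H$-matching that uses at least $rn_j$ columns of each heavy agent $S_j$. This holds initially, and Step 1 passes the property to $W$.

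The states covered one at a time in Step 4 are open and not forced, so their agents have light in-neighbors. A light agent starts with at most $n_j<rn_j$ used columns. Until it reaches $rn_j$, it has an unused column for every outgoing channel. When $S_j$ becomes heavy, the heads of its edges in $M$ are open states or its own states. All of these are open for the new $H$, which proves the claim.

There are at most $k$ restarts. Counting the heads of the final $W$ gives
$$r\sum_{j\in H}n_j\le\sum_{j\in H}n_j+\sum_{i\notin H}d_i,\qquad\text{so}\qquad\sum_{j\in H}n_j\le\frac{\mathrm{OPT}}{r-1}. \tag{5}$$

An agent with $g_i\ge1$ has an in-neighbor, since the instance is feasible. So Step 5 is well defined. After it, a light agent receives one link at each state of $Y_i$. A heavy agent receives one link at every state, unless it has no in-neighbor, in which case it has no closed component. This gives (P2), because later steps preserve heads. There are exactly $\omega(H)$ orphans.

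**Stage 2.** The forest $F$ is obtained by pruning a search forest grown from the leaders. Each light agent enters Stage 2 with fewer than $rn_j$ used columns and gains at most one. So Step 8 is well defined and (P1) holds.

A follower outside $F$ is light and is not an orphan. By Steps 2, 4 and 5, it receives a link from a heavy agent or from its parent in $T$. Step 8 does not change this link, so Step 9 is well defined. Following feeds backward, we move up $T$ or to a heavy agent until we reach $F$, and then move up $F$ to a leader. This proves (P3).

A light leader has an accessible state, and a heavy leader is ready by Step 6. The feed of a heavy follower either reaches all its states or reaches a state that $M$ covers by a link. Only Step 8(a) creates feeds with several links. This proves (P4).

**Number of links.** The number of arcs of $F$ equals its number of non-root vertices. Each such vertex is in $Q$ or is a light agent with a child in $F$. Every light agent with a child has at least one arc that adds no link in Step 8. Hence Stage 2 adds at most $|Q|$ links.

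Heavy followers have $g_i\ge1$, so $|Q|\le\omega(H)+\sum_{i\in H}g_i$. The total is therefore at most
$$\sum_{i\notin H}g_i+\sum_{i\in H}n_i+|Q|\le\sum_{i=1}^kg_i+\omega(H)+\sum_{i\in H}n_i\le\mathrm{OPT}+\frac{\mathrm{OPT}}{r-1},$$
by (4) and (5). ∎

**Lemma V.9.** *Given (P1)–(P4), one can make all states accessible in polynomial time by changing the columns of links within their channels, while $M$ remains a full matching.*

*Proof.* Call a set $Z$ of states a *seed set* if every state is reachable from an input or from $Z$. We first describe a move that preserves seed sets, and then use it to shrink them.

**The move.** Let $e$ be a link with column $(y,\sigma)$, where $y$ is an inaccessible state of a ready agent $S_j$. Let $A\neq\emptyset$ be the set of accessible states of $S_j$. We give $e$ a new tail $x\in A$. If $e\notin M$, we choose any $x\in A$, and no state loses accessibility. If $e\in M$, there are two cases.

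*Case 1: for some $x\in A$, no internal edge of $M$ uses $(x,\sigma)$.* Move $e$ to $(x,\sigma)$. If a link $e'\in M$ used that column, move $e'$ to $(y,\sigma)$.

*Case 2: internal edges of $M$ use $(x,\sigma)$ for every $x\in A$.* Their heads are distinct and lie in $A$, so they exhaust $A$. Thus no state of $A$ is covered by a link or an input edge, and since $S_j$ is ready it must be light. For the same reason, no internal edge of $M$ uses any other column of a state in $A$.

Choose a mode $\tau\ne\sigma$ in which the channel of $e$ is available. Choose $x\in A$ at the greatest distance from the inputs, and move $e$ to $(x,\tau)$. If a link $e'\in M$ used that column, then by (P1) the other edges of $M$ use fewer than $rn_j$ columns of $S_j$. Move $e'$ to an unused column that its channel allows.

In both cases (P1)–(P4) are preserved. A shortest old path from the inputs to $x$ uses neither $e$ nor $e'$. So $x$ stays accessible, and the head of $e$ is now accessible.

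Let $Z$ be a seed set before the move. If $e'$ exists, let $w$ be its new tail.

- If $w$ was accessible, we are in Case 2. By the choice of $x$, a shortest old path from the inputs to $w$ avoids $e'$. It also avoids $e$, so it survives.
- If $w$ was inaccessible, an old simple path from $Z$ to $w$ avoids $e'$, whose tail was accessible. Either this path survives, or it uses $e$ and its part after $e$ survives.

So the heads of all changed links are reachable from the inputs or from $Z$. The part of any old path after its last changed link survives. Hence $Z$ is still a seed set.

**Shrinking the seed set.** Suppose that some state is inaccessible. Consider the strongly connected components of the whole digraph that are entered by no edge and are not input vertices. One state from each of them forms a smallest seed set $Z$. Let $K$ be one of these components.

The set $K$ is closed under predecessors, so it contains a closed component of some agent. By (P2), some link $f$ has its head in $K$, and so its tail is in $K$ too. By (P3), a chain of feeds leads from a leader to the agent that sends $f$.

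Go along this chain. At each feed, apply the move to the links whose tails are inaccessible. By (P4), the sending agent is ready whenever a move is required, and the receiving agent is ready afterwards. Finally apply the move to $f$. Stop as soon as the move has been applied to a link $e$ with head in $K$.

Until that last move, the edges with heads in $K$ are unchanged and $K$ is inaccessible, since every displaced link $e'$ has an accessible head. Among these edges, the last move changes only $e$. Its head becomes accessible, and it reaches all of $K$ by paths inside $K$ that avoid $e$. Thus $Z\setminus K$ is a smaller seed set. After at most $\sum_in_i$ repetitions, the empty set is a seed set. ∎

**Proof of Theorem V.7.** Lemma V.8 bounds the number of links, and Stage 3 adds none. The output has a full matching and no inaccessible state. It is feasible by Proposition IV.1. ∎

Theorems V.1 and V.7 show that, unless P = NP, the infimum of the polynomial-time ratios at redundancy $r$ is $1+(1+o(1))/r$ as $r\to\infty$.

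### C. Special Case: Identical Neighbor Sets

Suppose that the neighbor sets are the same in all modes, so that only the links in use are switched. Then $r=z$.

**Corollary V.10.** *Fix $z\ge2$ and suppose that all modes have the same neighbor sets. Problem III.2 can be approximated in polynomial time within $1+1/(z-1)$. Approximation within any constant smaller than $1+1/(24(z+2))$ is NP-hard, even for scalar integrators with a single input.*

*Proof.* The first claim is Theorem V.7. For the second, we modify the construction in Lemma V.3.

Each vertex $a$ of $\Gamma'$ now has its own hub $h_a$ with $z-1$ leaves. Each $a\ne s$ also has a relay $v_a$ and a further agent $w_a$. The input acts on $h_s$. There are channels from each hub to its leaves, and from $h_a$ to $v_b$ whenever $a=b$ or $(a,b)$ is an arc. For each color $c\ne c(s)$, with vertices $a_1,\dots,a_p$, add the channels
$$v_{a_i}\to w_{a_1},\qquad w_{a_i}\to h_{a_i}\quad(i\le p),\qquad w_{a_i}\to w_{a_{i+1}}\quad(i<p).$$

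In a full matching, each hub serves at most one relay. So $\varphi$ is again injective, and the lower bound in (2) holds with $U_c$ taken to be all the agents $h_a,v_a,w_a$ with $c(a)=c$.

For the upper bound, put one matching link on every channel that leaves an agent $w_a$. This is possible because $z\geq2$. All hubs of a color are then accessible once $w_{a_1}$ is, and we match $w_{a_1}$ from a relay exactly as $h_c$ was matched before. Thus (2) holds.

At frequency 3 we have $k\le3(z+2)\chi$. The claim follows from the NP-hardness of $\mathrm{Gap}(3,1/8-\varepsilon)$, as at the end of the proof of Lemma V.3. ∎

### D. Illustrative Example

The algorithm in [1, Section VI-B] merges the modes and makes the resulting time-invariant system structurally controllable. By [4, Theorem 4], this yields a feasible switched design. However, [4] notes that the condition is not necessary, and the next example shows that imposing it can be expensive.

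**Proposition V.11.** *Let $k\ge3$, $n\ge1$, $z\ge2$ and $1\le r\le z$. There is an instance with $k$ agents of dimension $n$, with $z$ modes and redundancy $r$, such that $\mathrm{OPT}\le n+k-2$, while the time-invariant problem on the union of the modes has optimum $n(k-1)$.*

*Proof.* Let $G$ be the path $S_1\to\dots\to S_k$, with each channel available in any $r$ modes. The agents are as follows.

- $S_1$ has $\bar A_1=0$ and a separate input for each state. It is the only leader.
- For $1<i<k$, the state digraph of $S_i$ is the path $x^i_1\to\dots\to x^i_n$.
- $S_k$ has $\bar A_k=0$.

Use the links $x^i_n\to x^{i+1}_1$ for $i\le k-2$, each in one available mode. Use also the links $x^{k-1}_p\to x^k_p$ for $p\le n$, all in one available mode $\sigma$. Every state is accessible. These links, together with all internal edges in a mode $\tau\ne\sigma$, form a full matching. So $\mathrm{OPT}\le n+k-2$.

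In the time-invariant system each state has only one column, and the $n$ columns of $S_k$ are zero. For each $i\ge2$, a matching that covers $X_i\cup\dots\cup X_k$ therefore needs $n$ columns from outside this set. Hence every channel carries at least $n$ links. The links $x^{i}_p\to x^{i+1}_p$ for all $i<k$ and $p\le n$ attain this bound. ∎

For $k=4$ and $n=5$, the algorithm of [1] returns at least 15 links where 7 suffice. As $n\to\infty$, the quotient $n(k-1)/(n+k-2)$ tends to $k-1$. The single-mode results of [1] are not affected.

## VI. Extensions

### A. Channels Available in a Single Mode

Algorithm 1 requires $r\ge2$. For $r=1$, the argument of [1] applies once its matching stage distinguishes the columns of different modes.

**Corollary VI.1.** *Problem III.2 has a polynomial-time 2-approximation for every redundancy.*

*Proof.* Give links weight 1 and internal edges weight 0. Find a full matching of least weight. Also find a least-weight spanning out-forest rooted at the inputs. By Proposition IV.1, each has weight at most $\mathrm{OPT}$, and their links together form a feasible design. ∎

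### B. Agents Whose Parameters Do Not Switch

One may require each agent to have the same numerical matrices $A_i,B_i$ in all modes, so that only the links switch.

**Corollary VI.2.** *Theorem V.1, the hardness statement in Corollary V.10, and Proposition V.11 remain true under this requirement.*

*Proof.* By [17], a numerical switched system is controllable if and only if the smallest subspace that contains the images of all $B^\sigma$ and is invariant under all $A^\sigma$ is the whole state space. In the hard instances, $A_i=0$ and $B^\sigma$ has a single nonzero entry. So the requirement does not change which designs are feasible.

In the design of Proposition V.11, set every parameter to 1. The subspace contains the coordinate vectors of $S_1$. Applying the mode matrices along the path gives those of $S_2,\dots,S_{k-1}$. Finally, $A^\sigma-A^\tau$ maps the coordinate vector of $x^{k-1}_p$ to that of $x^k_p$. ∎

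We do not claim Theorem V.7 for this variant.

## VII. Conclusion

When every channel of a switched composite system is available in at least $r\geq2$ modes, the least number of links for structural controllability can be approximated within $1+1/(r-1)$. Unless P = NP, no polynomial-time algorithm improves on $1+(1-o(1))/r$. Merging the modes into one graph can lose a factor that grows with the number of agents.

The bounds meet only asymptotically, and the exact threshold for each fixed $r$ remains open. For identical neighbor sets we have found the order $1/z$ but not its coefficient.
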